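# Statistical and Computational Limits of Sparse Heterogeneous Long-term Causal Effect Estimation via Data Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous long-term causal effects can be learned by combining a short experiment with long observational records. Multiple robust estimators do this with an error controlled by products of two nuisance errors, but how much better one can do in high dimensions has remained open. For the sparse linear model of Chen et al., we determine two optimal rates up to logarithmic factors. The first is the minimax rate. The second is the optimal rate of statistical query algorithms, and a polynomial-time estimator attains it. Both can be polynomially faster than the product rate, and they can differ polynomially from each other. When the experiment is much smaller than the observational sample, the second rate contains a product of *three* nuisance errors. This creates a statistical–computational gap even for a constant effect.

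## I. Introduction

Experiments often end before the outcome of interest is measured, while observational records contain that outcome but are confounded. Data combination uses the short-term outcome, which both sources record, to remove the confounding [2], [3]. Under the equi-confounding assumption of [3], Chen et al. [1] identify the Heterogeneous Long-term Causal Effect (HLCE) and propose a two-stage Multiple Robust (MR) estimator.

For sparse linear models, Theorem 4 of [1] bounds the MR error by the oracle rate plus terms of order $(r+s)\log^2 d/n^2$. Here $r$ and $s$ are the sparsities of a propensity score and an outcome regression. Multiplying the two nuisance errors instead gives $rs$ in place of $r+s$. We ask what the best possible dependence is.

Suppose first that the two samples have comparable size and the effect is $k$-sparse. We show that the best dependence is $(r\wedge s)^2$ with unlimited computation and $\min\{rs,\,k(r\wedge s)^2\}$ for efficient statistical query algorithms. Thus no estimator attains the sum in general, while the product can be improved.

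In applications the experiment is usually far smaller. One then wants to learn a treatment contrast from the large sample and transfer it to the small one. The bias of that contrast is already a product of two errors, and the transfer multiplies it by a third. We show that no efficient statistical query algorithm avoids this term. Our contributions are the following.

- We determine the minimax rate as a function of the sparsity levels and both sample sizes. It rules out the bound stated in [1, Theorem 4].
- We determine the optimal statistical query rate, including its triple product. The lower bound uses no complexity conjecture.
- We attain both rates with one MR construction, whose nuisance fits are recalibrated inside their own error bands.

## II. Related Work

**Heterogeneous and Long-term Effects.** Two-stage learners with product remainders are analyzed in [5], [6], and long-term versions appear in [1], [4]. Minimax rates under Hölder smoothness are studied for a single data source in [7], [8]. These works do not give optimal rates for sparse data combination, and they do not study computational limits.

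**Beyond Double/Multiple Robustness.** For a scalar target, the smaller of two nuisance sparsities is known to govern the rate [9], [10]. Estimators exploiting this calibrate the weights [11], the regression [12], or both [13]. Recent work extends the principle to general learner classes [14], [15]. Our two calibration steps follow [11]–[13], and our minimax rate extends this principle to a sparse function and two samples. However, calibration becomes computationally hard in our setting, and the scalar results do not predict the resulting rate.

**Techniques.** Cancelling a change in the target by correlated nuisance perturbations comes from [16], [9], [7]. Our hard instances combine this idea with planted submatrices [22]. We use the query model of [20] and the moment argument of [21]. Lemma 1 is a localized form of online multiaccuracy [17], [18], with the multiplicative update of [19]. The new ingredients are a nested cancellation across the two sources and an estimator that matches it.

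## III. Problem Definition, Assumptions

We observe $n$ i.i.d. units. Each has covariates $X\in\mathbb R^d$, a source $G\in\{E,O\}$, a treatment $A\in\{0,1\}$ and a short-term outcome $S$. The long-term outcome $Y$ is recorded only when $G=O$. Write
$$\pi^g(x)=P(A=1\mid X=x,G=g)\quad(g=E,O),\qquad \pi^G(x)=P(G=E\mid X=x).$$
Let $\mu_S^E,\mu_S^O,\mu_Y^O$ be the regressions of the indicated outcome on $(A,X)$ in the indicated source.

Fix a constant $K\ge4$ and a known $q\in(0,1/2]$, which may depend on $n$. Put $q_E=q$, $q_O=1-q$ and $n_g=nq_g$.

**Task:** Estimate $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ under the loss $\|\hat\tau-\tau\|_{L_2(P)}^2$.

**Assumption 1 (Causal model of [1]).** We have $S=S(A)$ and $Y=Y(A)$. For each $a$, the pair $(S(a),Y(a))$ is independent of $G$ given $X$, and of $A$ given $(X,G=E)$. In source $O$, it is independent of $A$ given $X$ and an unobserved $U$, but not given $X$ alone. Finally, $\mathbb E[Y(a)-S(a)\mid X,A,G=O]$ does not depend on $A$.

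**Assumption 2 (Boundedness).** We have $|S|,|Y|\le1$ and $\pi^E,\pi^O\in[1/K,1-1/K]$. Both $\pi^G/q$ and $(1-\pi^G)/(1-q)$ lie in $[1/K,K]$.

**Assumption 3 (Design).** We have $X\in[-1,1]^d$ and $X_1=1$. For all $v\in\mathbb R^d$ and $j\ge2$,
$$\|v^\top X\|_{L_2}\ge\|v\|/K,\qquad \|v^\top X\|_{L_j}\le Kj^2\|v\|.$$

**Assumption 4 (Sparsity).** The functions $\tau,\pi^E,\pi^O,\pi^G$ are almost surely linear in $X$, with at most $k,r_E,r_O,r_G$ nonzero slopes respectively. For each $a$, so is $\mu_S^E(a,\cdot)$ with at most $s_E$, and so are $\mu_S^O(a,\cdot)$ and $\mu_Y^O(a,\cdot)$ with at most $s_O$.

Assumption 4 is the sparsity assumption of [1], with one index for the two observational regressions. Assumption 3 covers bounded, well-conditioned sub-Gaussian designs, as well as interactions of up to four independent signs. The law of $X$ is unknown.

Let $\mathcal P$ be the resulting model and put $s_G=s_E\wedge s_O$. The sparsity indices are known positive integers satisfying
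$$k\le s_G,\qquad r_E,s_E,r_G\le n_E\wedge\sqrt d,\qquad r_O,s_O\le n_O\wedge\sqrt d,\qquad d\le n^K. \tag{1}$$

Set $W=S$ in source $E$ and $W=Y-S$ in source $O$. Let $\mu_g(a,x)=\mathbb E[W\mid A=a,X=x,G=g]$ and $\Delta_g=\mu_g(1,\cdot)-\mu_g(0,\cdot)$. Theorem 1 of [1] gives
$$\tau=\Delta_E+\Delta_O. \tag{2}$$

To absorb constants, we call a vector *$t$-sparse* if it has at most $10t$ nonzero entries. By (1) and (2), both $\Delta_E$ and $\Delta_O$ are $s_G$-sparse. All the linear functions above, and $\pi^G/q$, have coefficient norm at most $C_0=2K^2$.

## IV. Heterogeneous Long-term Effect Estimators

Let $L=\log n$, and write $a\preceq b$ if $a\le CL^Cb$. Constants $c,C>0$ depend only on $K$, and $n$ exceeds such a constant. We write $[z]_b$ for $z$ clipped to $[-b,b]$.

We cut the sample into $\lceil L^2\rceil$ equal folds and use a new fold at every step. Expectations treat earlier outputs as fixed. "With high probability" means with probability at least $1-n^{-2}$. Tuning parameters are set to the known upper bounds that appear in the analysis.

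### A. Calibration Inside a Band

A function $R$ of one observation is *$N$-regular* if $|R|\preceq n/N$ and $\mathbb E|R|\preceq1$. A *selector of size $N$* is an $N$-regular $I\ge0$ with $c\le\mathbb E[I\mid X]\le C$. For example,
$$I_g=\mathbb I(G=g)/q_g\qquad\text{and}\qquad I_{g,a}=I_g\,\mathbb I(A=a)$$
are selectors of size $n_g$. A *test class* is a finite set of functions of $X$ bounded by one.

**Lemma 1 (Calibration).** Let $I$ be a selector of size $N$, let $R$ be $N$-regular, and let $\mathcal F$ be a test class with $\log|\mathcal F|\preceq p$, where $1\le p\preceq N$. Let a function $f^0$ and a radius $\sigma$ be given, with $|f^0|,\sigma\preceq1$. Suppose that some $f^*$ satisfies
$$|f^*-f^0|\le\sigma,\qquad \max_{h\in\mathcal F}|\mathbb E[h(R-If^*)]|\le b.$$
Then a number of operations polynomial in $n$ and $|\mathcal F|$ produces $\hat f$ such that $|\hat f-f^0|\le\sigma$ and, with high probability,
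$$\max_{h\in\mathcal F}|\mathbb E[h(R-I\hat f)]|\preceq b+\sqrt{p/N}.$$

The proof is in Appendix A. The band preserves the product bound for the bias, and the moment conditions supply a second bound.

Our estimator has two versions, which use different test classes $\mathcal H_t$. Put $M=eK(10L)^2$.

- **Fast:** $\mathcal H_t$ consists of the $d$ coordinate functions, and $\kappa(t)=t$.
- **Exhaustive:** $\mathcal H_t$ consists of the functions $[v^\top x/M]_1$, where $v$ runs over an $n^{-3}$-net of the unit vectors with at most $20t$ nonzero entries. Here $\kappa(t)=1$.

In both versions, $\log|\mathcal H_t|\preceq p_t:=t/\kappa(t)$.

### B. Transporting a Regression

Let $I,J$ be selectors of sizes $N_I,N_J$. Put $N=N_I\wedge N_J$, $\iota=\mathbb E[I\mid X]$ and $w=\mathbb E[J\mid X]/\iota$. A *response for $\mu$ with bias $D$* is a variable $\varphi$ with $|\varphi|\preceq1$ and $\mathbb E[I\varphi\mid X]=\iota(\mu+D)$. For any fits $\hat w,\hat\mu$,
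$$\mathbb E[I\hat w(\varphi-\hat\mu)+J\hat\mu\mid X]=\mathbb E[J\mid X]\,\mu+\iota\hat wD+B,\qquad B=\iota(\hat w-w)(\mu-\hat\mu). \tag{3}$$

In every use, $\mu=\beta^\top X$ and $w=\chi(\gamma^\top X)$, where $\beta$ is $s$-sparse, $\gamma$ is $r$-sparse and $\chi$ is known. Within a source, $w$ is $1/\pi^g$ or $1/(1-\pi^g)$. Across sources, $w$ is $(1-q)z/(1-qz)$ or its reciprocal, with $z=\pi^G/q$. By Assumption 2, each link extends to $\mathbb R$ with $|\chi|,|\chi'|,|\chi''|\le C$.

Suppose we have pilot estimates $\hat\gamma,\hat\beta$ with errors $\preceq e_\gamma,e_\beta$. Put $w^0=\chi(\hat\gamma^\top X)$ and $\mu^0=[\hat\beta^\top X]_{C_0M}$. Given a test class $\mathcal H$, we use one of two steps. The radii are stated up to logarithmic factors.

- **Weight step.** Set $\hat\mu=\mu^0$. Obtain $\hat w$ from Lemma 1 with $R=J$, $f^0=w^0$, radius $e_\gamma$, and $\mathcal F=\{hh':h\in\mathcal H,h'\in\mathcal H_s\}$.
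- **Regression step.** Set $\hat w=w^0$ and take a response $\varphi'$ for $\mu$. Obtain $\hat\mu$ from Lemma 1 with $R=I\varphi'$, $f^0=\mu^0$, radius $e_\beta$, and $\mathcal F=\{\chi'(\hat\gamma^\top x)hh'/C:h\in\mathcal H,h'\in\mathcal H_r\}$.

### C. Calibrated Multiple Robust Estimator

Define
$$\Psi_t(r,s)=\min\{rs,\ t(r\wedge s)^2\}=(r\wedge ts)(s\wedge tr),$$
$$\rho_g(t)=\frac t{n_g}+\frac{\Psi_{\kappa(t)}(r_g,s_g)}{n_g^2},\qquad r_\kappa=r_G\wedge\kappa(k)s_G,\qquad s_\kappa=s_G\wedge\kappa(k)r_G .$$
All regressions below are the sparse regressions of Lemma 2 in Appendix B.

- **S1.** Fit pilots for $\pi^g$, $\mu_g(a,\cdot)$ and $\pi^G/q$.
- **S2.** *(Subroutine, given $g$ and a test class.)* For each $a$, transport $\mu_g(a,\cdot)$ from $I=I_{g,a}$ to $J=I_g$ with response $W$. Use the weight step if $s_g\le r_g$, and the regression step otherwise. Return
$$\varphi_g=\sum_{a}(2a-1)\{\mathbb I(A=a)\hat w_a(W-\hat\mu_a)+\hat\mu_a\}.$$
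- **S3.** Let $g$ minimize $\rho_g(s_\kappa)$, and let $g'$ be the other source. Run S2 for $(g,\mathcal H_{s_G})$ and regress its output to obtain a pilot for $\Delta_g$. Then transport $\mu=\Delta_g$ from $I_g$ to $I_{g'}$ with $\mathcal H=\mathcal H_k$. Use the weight step if $s_G\le\kappa(k)r_G$. Otherwise use the regression step, with $\varphi'$ supplied by S2 for that step's class $\mathcal F$.
- **S4.** Run S2 for $(g,\hat w\mathcal H_k)$, rescaled to a test class, and for $(g',\mathcal H_k)$. Obtain $\hat\tau$ by regressing, with weight $I_{g'}$, the pseudo outcome
$$\hat Y=I_g\hat w(\varphi_g-\hat\mu)+I_{g'}(\hat\mu+\varphi_{g'}). \tag{4}$$

For $g=E$, (4) has the form of the MR scores in [1], [3].

## V. Theoretical Analysis

**Definition 1 (Statistical queries).** A statistical query (SQ) algorithm sees the distribution only through an oracle. It adaptively submits functions $\psi$ of one observation, with values in $[0,1]$. The oracle may return any number within $\max\{1/n,\sqrt{\operatorname{Var}(\psi)/n}\}$ of $\mathbb E\psi$.

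This oracle is at least as accurate as VSTAT$(n)$ in [20]. It models methods that use the data through sample averages, such as gradient methods. Computation between queries is unrestricted.

Put $r_*=r_G\wedge ks_G$ and $s_*=s_G\wedge kr_G$. The two rates are
$$\mathcal R_{\rm stat}=\frac k{n_E}+\frac{(r_E\wedge s_E)^2}{n_E^2}+\frac{(r_O\wedge s_O)^2}{n_O^2}+\frac{(r_G\wedge s_G)^2}{n_En_O},$$
$$\mathcal R_{\rm comp}=\frac k{n_E}+\frac{\Psi_k(r_E,s_E)}{n_E^2}+\frac{\Psi_k(r_O,s_O)}{n_O^2}+\frac{\Psi_k(r_G,s_G)}{n_En_O}+\frac{r_*}{n_E}\min\left\{\frac{s_*}{n_E},\frac{\Psi_{s_*}(r_O,s_O)}{n_O^2}\right\}.$$

**Theorem 1 (Convergence Rates).** Suppose (1) holds and $P\in\mathcal P$. With probability at least $1-1/n$, the exhaustive estimator has loss $\preceq\mathcal R_{\rm stat}$ and the fast estimator has loss $\preceq\mathcal R_{\rm comp}$. The fast estimator runs in polynomial time. It can also be run as an SQ algorithm with polynomially many queries and the same error bound.

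**Theorem 2 (Lower Bounds).** Suppose (1) holds.

(a) For every estimator, there is $P\in\mathcal P$ under which the loss is $\succeq\mathcal R_{\rm stat}$ with probability at least $1/3$.

(b) For every SQ algorithm making at most $n^{\log n}$ queries, there are $P\in\mathcal P$ and a valid oracle under which the loss is $\succeq\mathcal R_{\rm comp}$ with probability at least $1/3$.

If $k=1$, both statements hold with $\tau$ restricted to be constant, and they also hold for the squared error at any fixed point.

Appendix B proves Theorem 1, and Appendices C and D prove Theorem 2. When $n_E\asymp n_O$, the fifth term of $\mathcal R_{\rm comp}$ is at most a constant times the fourth, since $r_*s_*=\Psi_k(r_G,s_G)$. Comparing each term with $k/n_E$ gives the following.

**Corollary 1 (Oracle Rate).** Let $n_E\asymp n_O$, and consider the pairs $(r_E,s_E)$, $(r_O,s_O)$ and $(r_G,s_G)$. Loss $\preceq k/n$ is attainable

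- by some estimator if and only if every pair has $r\wedge s\preceq\sqrt{kn}$;
- with polynomially many statistical queries if and only if every pair has $r\wedge s\preceq\sqrt n$ or $rs\preceq kn$.

## VI. Examples

Inserting the usual sparse regression rates into the product remainder of [1, Theorem 2] gives the benchmark
$$\mathcal R_{\rm prod}=\frac k{n_E}+\frac{(r_E+r_G)s_E}{n_E^2}+\frac{r_Os_O}{n_O^2}.$$
In the table, $n_E=m$ and $d=n^2$, and unlisted indices equal one.

| Setting | $k/n_E$ | $\mathcal R_{\rm stat}$ | $\mathcal R_{\rm comp}$ | $\mathcal R_{\rm prod}$ |
|---|---|---|---|---|
| $n_O=m$; all nuisance indices $m^{3/4}$ | $m^{-1}$ | $m^{-0.5}$ | $m^{-0.5}$ | $m^{-0.5}$ |
| $n_O=m$; $k=s_E=m^{0.2}$, $r_O=m^{0.6}$, $s_O=m^{0.9}$ | $m^{-0.8}$ | $m^{-0.8}$ | $m^{-0.6}$ | $m^{-0.5}$ |
| $n_O=m^2$; $r_G=s_E=m^{0.9}$, $r_O=m^{1.5}$, $s_O=m^{1.9}$ | $m^{-1}$ | $m^{-1}$ | $m^{-0.7}$ | $m^{-0.2}$ |

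In the first row, [1, Theorem 4] asserts the rate $m^{-1}\log d$, which no estimator attains. The second row shows a computational gap caused by heterogeneity.

The third row shows a gap caused by data combination. Its hard instance has a constant effect and a fair coin in the experiment, and its rate is the triple product
$$\frac{r_G}{n_E}\cdot\frac{r_O}{n_O}\cdot\frac{s_O}{n_O}.$$
Two cancellations produce it. Perturbations of the observational propensity and regression hide a contrast from the large sample. That contrast then combines with a perturbation of $\pi^G$ to hide the effect from the experiment.

## VII. Conclusion

We determined how far the sparse HLCE guarantees of [1] can be improved, with unlimited computation and with statistical queries. Recalibrating the nuisance fits improves on the product rate in polynomial time, and a triple product remains when the experiment is small. Our bounds match up to powers of $\log n$, which we have not optimized, and our estimators use the sparsity levels. The computational lower bound covers SQ algorithms only. Adapting to unknown sparsity, and extending the lower bound to all polynomial-time algorithms under a hardness assumption, are left open.

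## Appendix A. Proof of Lemma 1

Close $\mathcal F$ under negation, and let $n'\succeq n$ be the fold size. For $i=1,\dots,n'$, let $\bar h_i$ be the average of the functions $h\in\mathcal F$ with weights proportional to $\prod_{j<i}(1+\eta y_j(h))$. Set
$$f_i=f^0+\sigma\operatorname{sign}(\bar h_i),\qquad y_i(h)=h(X_i)\{R_i-I_if_i(X_i)\}.$$
Output the average $\hat f$ of the $f_i$, which lies in the band.

Let $\bar y_i(h)=\mathbb E[h(R-If_i)]$ be the conditional mean of $y_i(h)$ given the past. Some $V\preceq n/N$ bounds both $|y_i(h)|$ and its conditional second moment. Take $\eta=\min\{1,\sqrt{p/N}\}/(2V)$.

Pointwise, $\bar h_i(f^*-f_i)\le0$. Since $I\ge0$, this gives $\bar y_i(\bar h_i)\le b$. Hence
$$e^{-i\eta b}\sum_h\prod_{j\le i}(1+\eta y_j(h))$$
is a nonnegative supermartingale. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, so is
$$\sum_h\prod_{j\le i}\frac{\exp\{\eta\bar y_j(h)-2\eta^2V\}}{1+\eta y_j(h)}.$$
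With probability at least $1-2n^{-3}$, both are at most $n^3|\mathcal F|$ at time $n'$. Multiplying their $h$-terms and taking logarithms yields, for every $h$,
$$\mathbb E[h(R-I\hat f)]=\frac1{n'}\sum_i\bar y_i(h)\le b+2\eta V+\frac{2\log(n^3|\mathcal F|)}{n'\eta}\preceq b+\sqrt{p/N}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

### 1) Preliminaries

An $N$-regular variable has second moment $\preceq n/N$. Consider a family of such variables with log-cardinality $\preceq p$, where $1\le p\preceq N$. By Bernstein's inequality, all their fold averages are within $\preceq\sqrt{p/N}$ of their means, with probability at least $1-n^{-3}$.

Markov's inequality with $j=10L$ gives $P(|v^\top X|>M\|v\|)\le n^{-10}$. We write $|f|\preceq^*b$ if $|f|\preceq1$ almost surely and $|f|\preceq b$ outside a set of probability $O(n^{-10})$. The error bounds below are all at least $n^{-2}$, so they absorb the contributions of such sets and of clipping.

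If $v$ is a difference of two $t$-sparse vectors and $\|f\|_{L_2}\preceq1$, then
$$|\mathbb E[f\,v^\top X]|\preceq\|v\|\Big\{\sqrt{\kappa(t)}\max_{h\in\mathcal H_t}|\mathbb E[fh]|+n^{-2}\Big\}. \tag{5}$$
In the fast version, this follows from $\|v\|_1\le\sqrt{20t}\|v\|$. In the exhaustive version, some $h\in\mathcal H_t$ satisfies $\|v^\top X/\|v\|-Mh\|_{L_2}\le n^{-2}$, by Assumption 3 and the tail bound.

Call $B$ *$(b_1,b_2)$-small for $\mathcal H$* if $B=B_1+B_2$ with
$$\max_{h\in\mathcal H}|\mathbb E[hB_1]|\preceq b_1,\qquad\|B_2\|_{L_2}\preceq b_2.$$

### 2) Sparse regression

**Lemma 2.** Let $J$ be a selector of size $N$ and let $R$ be $N$-regular, with
$$\mathbb E[R\mid X]=\mathbb E[J\mid X]\,\beta^\top X+B.$$
Suppose $\beta$ is $t$-sparse, $t\le N$, $\|\beta\|\le C_0$, and $B$ is $(b_1,b_2)$-small for $\mathcal H_t$. Then we can compute a $t$-sparse $\hat\beta$ with $\|\hat\beta\|\le C_0$ such that, with high probability,
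$$\|\hat\beta-\beta\|^2\preceq t/N+\kappa(t)b_1^2+b_2^2.$$

*Proof.* The eigenvalues of $\Sigma=\mathbb E[JXX^\top]$ lie in $[c,C]$. Put $R_z=R-J[z^\top X]_{C_0M}$, and let $\mathbb P'$ denote the average over a new fold.

*Fast version.* We use iterative soft thresholding [24], starting at $z=0$. Form $z+\eta\mathbb P'[XR_z]$ with $\eta=1/C$, soft-threshold it at level $\lambda$, and project onto the ball of radius $C_0$. The vector being thresholded is
$$\beta+(\mathrm{Id}-\eta\Sigma)(z-\beta)+\eta\,\mathbb E[XB_2]+\zeta,$$
where $\|\zeta\|_\infty\le\lambda$ for a suitable $\lambda\preceq b_1+N^{-1/2}$.

Soft thresholding is nonexpansive and maps $\beta+\zeta$ to within $2\lambda\sqrt{10t}$ of $\beta$. Also $\|\mathbb E[XB_2]\|\le4K\|B_2\|_{L_2}$. So the next iterate satisfies
$$\|z^+-\beta\|\le(1-c\eta)\|z-\beta\|+4K\eta\|B_2\|_{L_2}+2\lambda\sqrt{10t}.$$
Run $O(L)$ iterations. Then keep the $10t$ largest entries, which at most doubles the error.

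*Exhaustive version.* Minimize $\max_{h\in\mathcal H_t}|\mathbb P'[hR_z]|$ over an $n^{-3}$-net of the $t$-sparse vectors in the ball. Uniformly in $(h,z)$, the average differs from $\mathbb E[Jh(\beta-z)^\top X]$ by $\preceq b_1+b_2+\sqrt{t/N}$. Comparison with the net point nearest to $\beta$ gives the same bound for $\max_h|\mathbb E[Jh\,v^\top X]|$, where $v=\beta-\hat\beta$. Apply (5) with $f=\mathbb E[J\mid X]v^\top X$ and use $v^\top\Sigma v\ge c\|v\|^2$. ∎

For S1, take $(R,J)$ to be $(I_gA,I_g)$, $(I_{g,a}W,I_{g,a})$ and $(I_E,1)$, each with $B=0$. The squared pilot errors are $\preceq r_g/n_g$, $s_g/n_g$ and $r_G/n_E$ respectively.

### 3) Transport

**Lemma 3.** In Section IV-B, let the pilots be $r$- and $s$-sparse with norms at most $C_0$. Suppose $r,s\le N$, $e_\gamma=\sqrt{r/N}$ and $n^{-1/2}\le e_\beta\le2$. Suppose also $\log|\mathcal H|\preceq p$ with $1\le p\le2N$, and $p\le2$ in the fast version. With high probability, either step gives $|B|\preceq^*e_\gamma e_\beta$. Moreover:

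(a) After the weight step, $B$ is $\big(e_\beta\sqrt{(p+s)/N},\,0\big)$-small for $\mathcal H$.

(b) In the regression step, let $\varphi'$ have bias $D_1+D_2$, where $\max_{h\in\mathcal F}|\mathbb E[h\iota D_1]|\preceq b_1$ and $|D_2|\preceq^*b_2\le e_\beta$. Then $B$ is small for $\mathcal H$ with parameters
$$\Big(e_\gamma\sqrt{\kappa(r)}\,b_1+e_\gamma\sqrt{(p+r)/N_I},\quad e_\gamma b_2+e_\gamma^2e_\beta\Big).$$

*Proof.* The tail bound gives $|w^0-w|\preceq^*e_\gamma$ and $|\mu^0-\mu|\preceq^*e_\beta$. The calibrated fits stay in their bands, so the first claim follows. Note that $\kappa(t)(p+p_t)\le3(p+t)$ in both versions.

(a) In Lemma 1, let $f^*$ be $w$ clipped to the band. We obtain
$$|\mathbb E[hh'\iota(\hat w-w)]|\preceq\sqrt{(p+p_s)/N}\qquad(h\in\mathcal H,\ h'\in\mathcal H_s).$$
Apply (5) with $v=\beta-\hat\beta$ and $f=h\iota(\hat w-w)$.

(b) Let $f^*$ be $\mu+D_2$ clipped to the band. Since $I\varphi'$ is $N_I$-regular, Lemma 1 gives
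$$\max_{h\in\mathcal F}|\mathbb E[h\iota(\mu+D_2-\hat\mu)]|\preceq b_1+\sqrt{(p+p_r)/N_I}.$$
Put $v=\hat\gamma-\gamma$ and $B_1=\iota\chi'(\hat\gamma^\top X)(v^\top X)(\mu+D_2-\hat\mu)$. Then (5) gives the first parameter. By Taylor's theorem,
$$|B-B_1|\le C|v^\top X||D_2|+C|v^\top X|^2|\mu-\hat\mu|.$$
Hölder's inequality and Assumption 3 give the second parameter. ∎

### 4) Assembling the steps

Put $\iota_g=\mathbb E[I_g\mid X]$ and $\ell_g=r_g\wedge s_g$. In S2, the response $W$ is unbiased, $N=n_g$ and $e_\beta=\sqrt{s_g/n_g}$. By (3) and Lemma 3, $\varphi_g$ is a response for $\Delta_g$ with selector $I_g$, and its bias satisfies both
$$|D_g|\preceq^*\frac{\sqrt{r_gs_g}}{n_g}\qquad\text{and}\qquad\max_{h\in\mathcal H}|\mathbb E[h\iota_gD_g]|\preceq\sqrt{\frac p{n_g}}+\frac{\ell_g}{n_g}. \tag{6}$$
When $p=p_t$, the better of these bounds contributes $\preceq\rho_g(t)$ in Lemma 2. So in S3 we may take $e_\beta^2=\rho_g(s_G)\le2$ and $e_\gamma^2=r_G/n_E$.

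The pseudo outcome (4) is $n_E$-regular. By (2) and (3),
$$\mathbb E[\hat Y\mid X]=\iota_{g'}\tau+\iota_g\hat wD_g+\iota_{g'}D_{g'}+B.$$
Apply Lemma 2 with $t=k$. The sampling term and the two $D$-terms contribute $\preceq\rho_E(k)+\rho_O(k)$. It remains to bound the contribution of $B$.

*Weight step.* Here $s_\kappa=s_G$. The two bounds of Lemma 3 show that $B$ contributes
$$\preceq\frac{e_\beta^2}{n_E}\min\{r_G,\ k+\kappa(k)s_G\}\preceq\frac{r_\kappa}{n_E}\rho_g(s_\kappa)+\frac k{n_E}.$$

*Regression step.* Here $r_\kappa=r_G$ and $s_\kappa=\kappa(k)r_G<s_G$. The bias $D'$ of $\varphi'$ satisfies (6) for $\mathcal F$, with $p'=p_k+p_{r_G}$. In both versions,
$$\kappa(k)\kappa(r_G)=\kappa(s_\kappa),\qquad\kappa(s_\kappa)p'\le2(k+s_\kappa),\qquad\kappa(k)(p_k+r_G)=k+s_\kappa.$$
If $\kappa(s_\kappa)\ell_g^2\le r_gs_g$, take $(D_1,D_2)=(D',0)$. Otherwise take $(0,D')$, which is allowed because then $r_gs_g/n_g^2\le\rho_g(s_\kappa)\le e_\beta^2$. In either case, Lemma 3(b) shows that $B$ contributes
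$$\preceq e_\gamma^2\{\rho_g(s_\kappa)+k/n_g+e_\gamma^2e_\beta^2\}.$$
Since $\rho_g(t)/t$ is nonincreasing, $r_G\le s_\kappa$ and $s_G\le n_E$,
$$e_\gamma^2e_\beta^2\le\frac{r_G}{n_E}\frac{s_G}{s_\kappa}\rho_g(s_\kappa)\le\rho_g(s_\kappa).$$

The lemmas are used a bounded number of times. Hence, with probability at least $1-1/n$,
$$\|\hat\tau-\tau\|_{L_2}^2\preceq\rho_E(k)+\rho_O(k)+\frac{r_\kappa}{n_E}\min_g\rho_g(s_\kappa). \tag{7}$$

For the exhaustive version, taking $g=O$ bounds (7) by $C\mathcal R_{\rm stat}$.

For the fast version, taking $g=O$ makes the last term of (7) equal to
$$\frac{\Psi_k(r_G,s_G)}{n_En_O}+\frac{r_*\Psi_{s_*}(r_O,s_O)}{n_En_O^2}.$$
Taking $g=E$ makes it at most $r_*s_*/n_E^2+r_*r_Es_E/n_E^3$. By (1), $r_*r_Es_E/n_E\le\min\{r_Es_E,r_*\ell_E\}$. Since $r_*\le ks_*$, we also have $r_*\ell_E\le k\ell_E^2+r_*^2/k\le k\ell_E^2+r_*s_*$. So the choice $g=E$ gives at most $\{2r_*s_*+\Psi_k(r_E,s_E)\}/n_E^2$. The better choice bounds (7) by $C\mathcal R_{\rm comp}$.

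### 5) Computation

In the fast version, each test class has $O(d^3)$ members and calibrations are nested to bounded depth. The running time is therefore polynomial.

After rescaling, one statistical query gives the mean of an $N$-regular variable to accuracy $\zeta\preceq N^{-1/2}$. This replaces each fold average in Lemma 2.

In Lemma 1, let $y_i(h)$ be the oracle's answer for $\bar y_i(h)$, clipped to the known range $|\bar y_i(h)|\preceq1$. The weighted average of these answers is at most $b+\zeta$. Hence $\prod_i(1+\eta y_i(h))\le|\mathcal F|e^{n'\eta(b+\zeta)}$. The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ then gives the conclusion of Lemma 1. ∎

## Appendix C. The Hard Instances

### 1) Common form

Replace each sparsity index $t$ by the largest power of four not exceeding $\max\{1,t/4\}$. This preserves (1) and changes both rates by constant factors. Put
$$\epsilon=L^{-11},\qquad\alpha_g=\epsilon/\sqrt{n_g},\qquad\varsigma=n_E/n_O.$$
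Then $\varsigma\alpha_E\le\alpha_O\le\alpha_E$.

We use at most six blocks, with sizes $\nu_i$. If $\nu_i=1$, set $F_i=1$. Otherwise, block $i$ has its own pool of $\nu_i^2$ independent fair signs, and $F_i$ is their sum over a hidden, uniformly random subset of size $\nu_i$. Let $\omega$ collect these independent subsets, and put $Q_i=F_i^2-\nu_i$.

By *coefficients* we mean coefficients in the multilinear expansion in the signs. Those of $Q_i$ are at most 2, and those of $F_i^j$ are at most $6\nu_i^{\lfloor j/2\rfloor}$ for $j\le3$. Bounds for distinct blocks multiply.

Each instance specifies functions $u,u_g,v_g,\delta_g$, which are zero unless stated. They are built from at most five products of at most four distinct $F_i$. Let $X$ list the constant and all distinct monomials that can occur in these products, padded with independent signs.

A nonconstant product with $t$ terms needs $t^2\le d/16$ coordinates, so $d$ coordinates suffice. The coordinates are orthonormal. Hypercontractivity [23, Theorem 9.21] gives $\|f\|_{L_j}\le(j-1)^2\|f\|_{L_2}$ for polynomials $f$ of degree at most four in fair signs.

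Let $T=2A-1$. Let $Z=S$ in source $E$ and $Z=Y$ in source $O$, with $Z\in\{-1,1\}$. In source $O$, let $S$ be an independent fair sign. Set
$$\pi^G=q(1+u),\qquad\pi^g=(1+u_g)/2,\qquad\mathbb E[Z\mid X,A,G=g]=v_g+T\delta_g.$$
Then $\Delta_E+\Delta_O=2(\delta_E+\delta_O)=:\theta^\top X$.

Let $P_0$ be the law with all these functions zero. Put $c_E=1+u$ and $c_O=1-\varsigma u$. On $\{G=g\}$, the formal likelihood ratio is $\Lambda_\omega=c_g(1+Tu_g)\{1+Z(v_g+T\delta_g)\}$, so
$$\Lambda_\omega-1=(c_g-1)+T\,c_gu_g+Z\,c_g(v_g+u_g\delta_g)+TZ\,c_g(\delta_g+u_gv_g). \tag{8}$$
Also $\mathbb E_0[\Lambda_\omega\mid X]=1$. We verify the following property for every instance.

**(H)** In source $g$, the four polynomials in (8) have degree at most 10 and coefficients of absolute value at most $C\alpha_g$.

For powers of four $t,r,s$, define the *triangle for $(t,r,s)$* by
$$\nu_1=r\wedge s,\qquad\nu_0=(r\wedge ts)/\nu_1,\qquad\nu_2=(s\wedge tr)/\nu_1.$$
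It satisfies $\nu_0\nu_1\le r$, $\nu_1\nu_2\le s$, $\nu_0\nu_2\le t$ and $\nu_0\nu_1^2\nu_2=\Psi_t(r,s)$. Below, $t=1$ for Theorem 2(a) and $t=k$ for Theorem 2(b).

### 2) The first four terms

*Oracle term.* Take $\nu_1=k$ and $\delta_E=\alpha_EF_1$. Then (H) holds and $\|\theta\|^2=4\epsilon^2k/n_E$.

*Within source $g$.* Use the triangle for $(t,r_g,s_g)$, and set
$$u_g=\alpha_gF_0F_1,\qquad v_g=\alpha_gF_1F_2,\qquad\delta_g=-\alpha_g^2\nu_1F_0F_2.$$
Then $\delta_g+u_gv_g=\alpha_g^2F_0Q_1F_2$. The coefficients of $u_g\delta_g$ are at most $C\alpha_g^3\nu_0\nu_1\le C\alpha_g$. So (H) holds, and $\|\theta\|^2=4\epsilon^4\Psi_t(r_g,s_g)/n_g^2$.

*Across sources.* Use the triangle for $(t,r_G,s_G)$. With $f=\alpha_OF_1F_2$ and $\vartheta=\alpha_E\alpha_O\nu_1F_0F_2$, set
$$u=\alpha_EF_0F_1,\qquad\delta_E=-f+\vartheta,\qquad\delta_O=f+\varsigma\vartheta.$$
Then
$$c_E\delta_E=-f+(\vartheta-uf)+u\vartheta,\qquad c_O\delta_O=f+\varsigma(\vartheta-uf)-\varsigma^2u\vartheta.$$
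Here $\vartheta-uf=-\alpha_E\alpha_OF_0Q_1F_2$. The coefficients of $u\vartheta$ are at most $C\alpha_O\alpha_E^2\nu_0\nu_1\le C\alpha_O$. So (H) holds, and $\|\theta\|^2\ge4\epsilon^4\Psi_t(r_G,s_G)/(n_En_O)$.

### 3) The triple product

Put $r'=r_O\wedge s_*s_O$, $s'=s_O\wedge s_*r_O$ and $\bar\nu=\sqrt{r's'/s_*}$. Thus $\Psi_{s_*}(r_O,s_O)=s_*\bar\nu^2$. If $\bar\nu^2<n_O$, the fifth term of $\mathcal R_{\rm comp}$ is at most the fourth. So assume $\bar\nu^2\ge n_O$.

We factor $s_*$ in two ways at once. Choose powers of two $\nu_1,\dots,\nu_4$ with
$$\nu_1\nu_2\nu_3\nu_4=s_*,\qquad\nu_1\nu_2=r_*\wedge s_*,\qquad\nu_1\nu_3=\sqrt{s_*r'/s'}.$$
The last two targets are powers of two dividing $s_*$, so taking $\nu_1$ to be their minimum gives a solution. Set
$$\nu_0=\frac{r_*}{\nu_1\nu_2},\qquad\nu_5=\big\lfloor\bar\nu\wedge(n_O/\sqrt{n_E})\big\rfloor,\qquad\alpha_*=\alpha_O^2\nu_5.$$
Then $\nu_0\nu_3\nu_4\le k$, $\nu_1\nu_3\bar\nu=r'$ and $\nu_2\nu_4\bar\nu=s'$. Since $r',s'\le n_O$, we get
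$$\alpha_*\le\alpha_E,\qquad\max\{\alpha_*,\alpha_O\}\cdot\max\{\nu_1\nu_3,\nu_2\nu_4\}\le1. \tag{9}$$

With $f=\alpha_*F_1F_2F_3F_4$ and $\vartheta=\alpha_E\alpha_*\nu_1\nu_2F_0F_3F_4$, set
$$u=\alpha_EF_0F_1F_2,\qquad u_O=\alpha_OF_1F_3F_5,\qquad v_O=\alpha_OF_2F_4F_5,$$
$$\delta_O=-f,\qquad\delta_E=f-\vartheta.$$

*Source $E$.* We have $c_E\delta_E=f+(uf-\vartheta)-u\vartheta$, where
$$uf-\vartheta=\alpha_E\alpha_*F_0F_3F_4(\nu_1Q_2+\nu_2Q_1+Q_1Q_2).$$
By (9), $f$ and $uf-\vartheta$ have coefficients at most $C\alpha_E$. Those of $u\vartheta$ are at most $C\alpha_*\alpha_E^2r_*\le C\alpha_E$.

*Source $O$.* We have $\delta_O+u_Ov_O=\alpha_O^2F_1F_2F_3F_4Q_5$. Up to constants, the coefficients are bounded as follows.

| Polynomial | Alone | Multiplied by $\varsigma u$ |
|---|---|---|
| $u_O$ | $\alpha_O$ | $\alpha_O^2\nu_1$ |
| $v_O$ | $\alpha_O$ | $\alpha_O^2\nu_2$ |
| $u_O\delta_O$ | $\alpha_O\alpha_*\nu_1\nu_3$ | $\alpha_O^2\alpha_*\nu_1\nu_2\nu_3$ |
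| $\delta_O+u_Ov_O$ | $\alpha_O^2$ | $\alpha_O^3\nu_1\nu_2$ |

By (9), every entry is at most $\alpha_O$, as are the coefficients of $c_O-1$. So (H) holds, and
$$\|\theta\|^2=4\alpha_E^2r_*\,\alpha_*^2s_*\ge\epsilon^6\,\frac{r_*}{n_E}\min\left\{\frac{s_*}{n_E},\frac{\Psi_{s_*}(r_O,s_O)}{n_O^2}\right\}.$$

### 4) Membership in the model

In each instance, all of $u,u_g,v_g,\delta_g$ have $L_2(P_0)$ norm at most $2\epsilon$. Let $\mathcal E_\omega$ be the event that they are all at most $1/16$ in absolute value. Hypercontractivity with $j=L^2$ gives $P_0(\mathcal E_\omega^c)\le7e^{-L^2}$. Together with Hölder's inequality, it also gives $\mathbb E_0\Lambda_\omega^2\le C$.

On $\mathcal E_\omega$ we have $\Lambda_\omega\ge1/2$. Define a probability law $P_\omega$ by $dP_\omega/dP_0=\Lambda_\omega\mathbb I(\mathcal E_\omega)/P_0(\mathcal E_\omega)$. By Cauchy–Schwarz,
$$\mathbb E_0|dP_\omega/dP_0-\Lambda_\omega|\le n^{-3}. \tag{10}$$

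Under $P_\omega$, the covariates follow their $P_0$ law conditioned on $\mathcal E_\omega$. Assumption 2 holds by construction. Hypercontractivity and Cauchy–Schwarz give Assumption 3, with $\|v^\top X\|_{L_2(P_\omega)}\ge\|v\|/2$. Each function in Assumption 4 uses at most two products, and each product has at most as many terms as the corresponding reduced index. So Assumption 4 holds.

It remains to supply potential outcomes. Given $X$, $G=O$ and $A=a$, let $(S(a),Y(a))$ be the observed independent signs, with means $0$ and $\mu_O(a,X)$. Given $A=1-a$, let them be comonotone signs with means
$$b_a=\frac{\mu_E(a,X)}{P(A=1-a\mid X,G=O)}\qquad\text{and}\qquad\mu_O(a,X)+b_a.$$
Both means lie in $(-1/2,1/2)$. Take the pairs for $a=0,1$ to be conditionally independent.

The two confounding biases agree, and $\mathbb E[S(a)\mid X,G=O]=\mu_E(a,X)$. Confounding is present, because the two signs are independent in one arm and dependent in the other. In source $E$, draw the potential outcomes from their law given $(X,G=O)$, independently of $A$. Let $U$ be the vector of potential outcomes. Then Assumption 1 holds, so $P_0,P_\omega\in\mathcal P$, with effects $0$ and $\theta^\top X$.

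## Appendix D. Proof of Theorem 2

Choose the instance for the largest term of the rate. Then $\|\theta\|^2$ is $\succeq$ that rate and does not depend on $\omega$. Consider the event
$$\mathcal A=\{\|\hat\tau\|_{L_2(P_0)}\le\|\theta\|/5\}.$$
Off $\mathcal A$, the error under $P_0$ exceeds $\|\theta\|/5$. On $\mathcal A$, the error under $P_\omega$ is at least $\|\theta\|/2-\sqrt2\|\theta\|/5>\|\theta\|/5$. It therefore suffices to show that the probability of $\mathcal A$ changes by $o(1)$ between $P_0$ and the mixture over $\omega$. If $k=1$, every effect above is constant, and the same argument applies with $|\hat\tau(x)|$ in place of the norm.

For independent $\omega,\omega'$, put
$$\Gamma=n\,\mathbb E_0[(\Lambda_\omega-1)(\Lambda_{\omega'}-1)].$$
Let $H=\sum_iH_i$ count the signs selected by both. In a nontrivial block, $\mathbb E\binom{H_i}{l}\le\binom{\nu_i}{l}\nu_i^{-l}\le1/l!$. Hence
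$$\mathbb Ez^H\le e^{6(z-1)}\qquad(z\ge1). \tag{11}$$

Under $P_0$, the variables $1,T,Z,TZ$ are orthonormal and independent of $(X,G)$, and $G$ is independent of $X$. Only monomials in the $H$ shared signs contribute to $\Gamma$. Since $n_g\alpha_g^2=\epsilon^2$, property (H) gives
$$|\Gamma|\le C\epsilon^2(1+H)^{10}. \tag{12}$$

**Part (a).** Here only block 1 is nontrivial. The polynomials in (8) have degree at most two, and their degree-two coefficients are at most $C\alpha_g/\sqrt{\nu_1}$. Since $H\le\nu_1$, (12) improves to $|\Gamma|\le C\epsilon^2(1+H)$. By (11),
$$\mathbb E_0\big(\mathbb E_\omega\Lambda_\omega^{\otimes n}-1\big)^2=\mathbb E(1+\Gamma/n)^n-1\le\mathbb Ee^{|\Gamma|}-1=o(1).$$
By (10), replacing $\Lambda_\omega^{\otimes n}$ with the density of $P_\omega^n$ costs at most $(1+n^{-3})^n-1=o(1)$ in $L_1$. So the total variation distance between $P_0^n$ and $\mathbb E_\omega P_\omega^n$ is $o(1)$.

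**Part (b).** Fix a query $\psi$, and let $\bar\psi$ be its standardization under $P_0$, or zero if its variance is zero. Put $\zeta_\omega=\sqrt n\,\mathbb E_0[(\Lambda_\omega-1)\bar\psi]$ and $j=2\lceil L^2\rceil$. By Cauchy–Schwarz,
$$\mathbb E_\omega\zeta_\omega^j=n^{j/2}\big\langle\mathbb E_\omega(\Lambda_\omega-1)^{\otimes j},\bar\psi^{\otimes j}\big\rangle\le(\mathbb E\Gamma^j)^{1/2}.$$
By (11), $\mathbb E(1+H)^{10j}\le(10j)!\,\mathbb Ee^{1+H}\le C(10j)^{10j}$. So (12) and Markov's inequality give
$$\Pr\nolimits_\omega(|\zeta_\omega|>1/4)\le(C\epsilon j^5)^j\le e^{-2L^2}. \tag{13}$$

Because $dP_\omega/dP_0\ge1/2$ on $\mathcal E_\omega$, we have $\operatorname{Var}_0\psi\le2\operatorname{Var}_{P_\omega}\psi+P_0(\mathcal E_\omega^c)$. If $|\zeta_\omega|\le1/4$, then (10) yields
$$|\mathbb E_{P_\omega}\psi-\mathbb E_0\psi|\le\tfrac12\sqrt{\operatorname{Var}_{P_\omega}(\psi)/n}+2n^{-3}.$$
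In that case $\mathbb E_0\psi$ is a valid answer under $P_\omega$.

Let the oracle answer $\mathbb E_0\psi$ whenever this is valid, and the true mean otherwise. Fix the algorithm's random seed. Its run under $P_0$ produces at most $e^{L^2}$ queries, which do not depend on $\omega$. By (13), with probability at least $1-e^{-L^2}$ over $\omega$, the run under $P_\omega$ receives the same answers and returns the same output. Averaging over the seed completes the proof. ∎
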